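# Variable selection for the best single index approximation under normal designs: polynomial time and a sharp statistical query exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finding a best sparse single index approximation to a fully nonparametric regression function of $p$ covariates. The covariates are normal with an unknown, well-conditioned covariance matrix. The response is subexponential, and the regression function has two derivatives bounded in mean square. Let $\kappa$ be the ratio of gradient energy to explained variance at a target index with $s$ nonzero components. Suppose that the explained variance stays away from zero and that $\kappa$ stays below an integer $r+1$ by a fixed amount. Then a polynomial time procedure attains the risk of the target up to any fixed additive error, from $O(s^r\log p)$ observations and $O(p^r)$ robust sample means. The exponent $r$ does not depend on the error, and no single index model need hold. Under separation and minimum signal conditions, the support is recovered exactly. For small enough signal constants, both exponents are optimal for statistical query procedures in sparse regimes.

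**Keywords** Single index approximation · Misspecification · Iterative screening · Oracle property · Statistical queries

**Mathematics Subject Classification** Primary 62G08 · Secondary 62H12, 68Q32

## 1 Introduction

Single index methods replace a multivariate smoothing problem by a univariate one. Ichimura (1993) and Härdle et al. (1993) studied least squares estimation of the index. Hall (1989) treated the index as the best projective direction of an arbitrary regression function.

Wang and Yang (2009) took the latter view in the heteroscedastic model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad m(X)=E(Y|X),\quad X\in R^p. \tag{1}$$

No structure is imposed on $m$, and the index is defined by minimizing

$$R(\beta)=E[Y-E(Y|X'\beta)]^2. \tag{2}$$

Li et al. (2017) added nonconcave penalties to a B spline version of (2) in order to select variables. Their theory concerns fixed $p$ and a local minimizer near the target. For $p>n$ they suggested sure independence screening or its iterative version (Fan and Lv 2008). This leaves a basic question open: when $m$ is not a single index function, can the best index and its variables be found without an exhaustive search?

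Much is known when the model is correct and the design is normal. Damian et al. (2024) identified the exponent that governs efficient estimation, and Chen et al. (2026) treated sparse indices. Less is known under misspecification. Without smoothness of $m$, there is strong evidence that additive error $\eta$ costs time $p^{\mathrm{poly}(1/\eta)}$, even for a known link (Diakonikolas et al. 2021). Polynomial time procedures have therefore aimed at a constant multiple of the optimal risk, for a known link (Wang et al. 2024) or an unknown monotone link (Wang et al. 2025). Such a bound need not identify the best index, because the optimal risk contains the noise and the lack of fit. Diakonikolas et al. (2025) obtained additive guarantees by assuming that certain conditional moments of low order do not vanish. Their cost is exponential in $1/\eta$, and their exponent of $p$ is an unspecified multiple of that order.

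In this paper, we answer the question for normal designs and smooth $m$ through one ratio $\kappa$, defined in (3). Suppose that $\kappa<r+1$ for an integer $r\ge1$.

- In the population, iterative screening with at most $r$ new covariates per step cannot stop before it contains every variable of the best index.
- Under conditions (C1)–(C3) below, about $s^r\log p$ observations and $p^r$ sample means give the risk of an $s$-sparse target up to a fixed error $\eta$. The leading constant is one, and the dependence on $1/\eta$ is polynomial. Condition (C4) then gives exact selection.
- Once values $\kappa>r$ are allowed, statistical query procedures cannot improve these exponents, in the regimes described after Theorem 4.

The main new tool is an inequality for the risk along a great circle (Lemma 1). It shows that an inferior index always has an informative conditional moment of order at most $r$, however close it is to the target. The use of moments conditional on directions already found is due to earlier work, including Abbe et al. (2023), Diakonikolas et al. (2025) and Damian et al. (2025). Our lower bound uses the correlation method of Feldman et al. (2017); see Joshi et al. (2024) for related bounds for sparse functions.

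Section 2 gives the results and the procedure. Section 3 contains examples, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Method

### 2.1 Screening order and main results

Throughout, $p\ge2$, $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $EY^2<\infty$. We observe $n$ independent copies of $(X,Y)$. The variance explained by $\beta\neq0$ is $V(\beta)=\mathrm{Var}(Y)-R(\beta)$.

For linearly independent $\beta,w$, write $E(Y|X'\beta,X'w)=f_{\beta,w}(Z_1,Z_2)$. Here $Z_1,Z_2$ are independent standard normal variables with the same span as $X'\beta,X'w$. Define

$$D(\beta)=\sup_wE\|\nabla f_{\beta,w}\|^2,\qquad \kappa(\beta)=D(\beta)/V(\beta), \tag{3}$$

with $\kappa=\infty$ if $V=0$. The Poincaré and Jensen inequalities give $V(\beta)\le D(\beta)\le E\|\Sigma^{1/2}\nabla m\|^2$. If $m=g(Z)$ with $Z$ the standardized index, then $\kappa=E\dot g(Z)^2/\mathrm{Var}\,g(Z)$ at that index.

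**Theorem 1** *Suppose that $E\|\nabla m\|^2<\infty$.*

(i) *(Sure screening) Let $\beta_0$ minimize $R$, with $\kappa(\beta_0)<r+1$. Then $\mathrm{supp}(\beta_0)$ is contained in every set $S$ such that*

$$E(Y|X_{S\cup I})=E(Y|X_S)\quad\text{for all } I \text{ with } |I|\le r. \tag{4}$$

(ii) *(Global optimality) Let $\beta_0$ be a stationary point of $R$ with $\kappa(\beta_0)<2$. Then for every $\beta\ne0$,*

$$R(\beta)-R(\beta_0)\ge\{2-\kappa(\beta_0)\}V(\beta_0)\{1-\mathrm{Corr}^2(X'\beta,X'\beta_0)\}.$$

For the sample results, fix an integer $r\geq1$ and constants $M\ge2$, $\gamma>0$.

- **(C1)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$.
- **(C2)** $E\exp(|Y|/M)\le2$, and the weak derivatives of $m$ satisfy $E\|\nabla m\|^2+E\|\nabla^2m\|_F^2\le M$.
- **(C3)** $\beta_0$ is a unit vector with at most $s$ nonzero components, and $V(\beta_0)-D(\beta_0)/(r+1)\ge\gamma$.

The target $\beta_0$ may be a best index among $s$-sparse vectors, or any other vector satisfying (C3). No sparsity is required of $m$, $\Sigma$ or $\Sigma^{-1}$. The procedure knows $s,r,M,\gamma$. Unless stated otherwise, positive constants $C,c$ depend only on $r,M,\gamma$.

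**Theorem 2** *Assume (C1)–(C3), and let $\eta,\delta\in(0,1/2)$.*

(i) *Let $\Sigma$ be unknown, and suppose that*

$$n\ge C\left(s^r+s/\eta+1/\eta^2\right)\log^C(2/\eta)\log(p/\delta). \tag{5}$$

*With probability at least $1-\delta$, the procedure of Sect. 2.2 returns a unit vector $\hat\beta$ with at most $Cs\log(2/\eta)$ nonzero components, and a function $\hat g$, such that*

$$R(\hat\beta)\le E[Y-\hat g(X'\hat\beta)]^2\le R(\beta_0)+\eta. \tag{6}$$

*The expectation is over a new observation. On the same event, the procedure uses at most $p^r\eta^{-C}$ robust sample means and $p^r(n/\eta)^C$ arithmetic operations.*

(ii) *Let $\Sigma$ be known and $r\ge2$. A variant running in time polynomial in $n,p,1/\eta$ attains (6), with the same sparsity and with probability at least $0.9$, when*

$$n\ge C\left(p^{r/2}+s/\eta+1/\eta^2\right)\log^C(p/\eta).$$

Exact selection needs an identification condition, with a constant $\mu\in(0,1]$.

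- **(C4)** $R(\beta)-R(\beta_0)\ge\mu\{1-(\beta'\beta_0)^2\}$ for all unit vectors $\beta$. The nonzero components of $\beta_0$ are at least $\beta_{\min}$ in absolute value.

**Theorem 3** (Oracle property) *Assume (C1)–(C4). Run the procedure with $\eta=\mu\beta_{\min}^2/20$, and put $\hat S=\{j:|\hat\beta_j|>\beta_{\min}/2\}$. If*

$$n\ge C\left(s^r+s\beta_{\min}^{-2}+\beta_{\min}^{-4}\right)\log^C(2/\beta_{\min})\log(p/\delta),$$

*where $C$ may also depend on $\mu$, then $P\{\hat S=\mathrm{supp}(\beta_0)\}\ge1-\delta$. On this event, any estimator refitted on $\hat S$ equals the same estimator fitted on the true support.*

**Remark 1** If $r=1$ and $\beta_0$ minimizes $R$, the first part of (C4) is automatic, by Theorem 1(ii), (C1) and (C3). If $r\ge2$ and $\beta_{\min}\asymp s^{-1/2}$, Theorem 3 needs $s^r\log p$ observations, up to powers of $\log s$.

For the lower bound we use a version of the statistical query model (Kearns 1998; Feldman et al. 2017). A *$(Q,n)$ procedure* adaptively chooses at most $Q$ square integrable functions $\psi(X,Y)$. For each, it receives a number within $\{\mathrm{Var}(\psi)/n\}^{1/2}$ of $E\psi$. It may be randomized, and it must work for all admissible answers. The proof of Theorem 2(i) shows that our procedure is of this type, with $Q=p^r\eta^{-C}$ and $n$ as in (5) without the factor $\log(p/\delta)$.

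**Theorem 4** *Let $r<\kappa_0<r+1$. There are positive constants $\gamma,\mu,\eta,c,s_0,p_0$, depending only on $r$ and $\kappa_0$, with the following property. Let $p\ge p_0$, $s_0\le s\le p$ and $n\geq1$. Consider the laws with $\Sigma=I$ and $\kappa(\beta_0)\le\kappa_0$ that satisfy (C1)–(C4) with $M=2$ and $\beta_{\min}=s^{-1/2}$. Suppose that under each of them a $(Q,n)$ procedure achieves $R(\hat\beta)\le R(\beta_0)+\eta$ with probability at least $1/2$. Then*

(i) *$Qn\ge cp^r$;*

(ii) *if $Q\le p^A$, then $n\ge c_A\min(s,\sqrt p)^r$, where $c_A>0$ depends only on $A$ and $r$.*

*The same bounds hold for recovering $\mathrm{supp}(\beta_0)$.*

**Remark 2** Consider the class $\kappa\le\kappa_0$ with $\kappa_0$ not an integer and $\gamma,\eta$ small and fixed. For $s_0\le s\le\sqrt p$, the sample exponent $\lfloor\kappa_0\rfloor$ is optimal among procedures making polynomially many queries. When $n=p^{o(1)}$, the query exponent $\lfloor\kappa_0\rfloor$ is optimal as well. The variant in Theorem 2(ii) reaches the order $p^{r/2}$ of Theorem 4(ii) up to logarithms, but it uses the sample directly.

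### 2.2 Implementation

Let $h_k$ be the orthonormal Hermite polynomials. Put $L=\lceil\eta^{-1/2}\rceil$ and $T=4M\log(1/\eta)$, and let $\bar Y$ be $Y$ clipped to $[-T,T]$. Let $K$ be a large integer depending on $r,M,\gamma$, and set

$$d_i=(1-K^{-4}/8)^{i/2},\quad J=\min\{i:d_i\le\eta\},\quad \bar s=1+s+KsJ,\quad\tau=K^{-1}\bar s^{-r/2}.$$

For a unit vector $b$, define

$$U=X'b/(b'\Sigma b)^{1/2},\quad \omega=E(XU),\quad\tilde X=X-\omega U,\quad\tilde\Sigma=\Sigma-\omega\omega'.$$

Then $\tilde X$ is independent of $U$. Let $H_j(\tilde X)$ be the symmetric tensor with $\langle H_j(\tilde X),w^{\otimes j}\rangle=\nu^jh_j(\tilde X'w/\nu)$, where $\nu^2=w'\tilde\Sigma w$. Each entry is a polynomial in at most $j$ components of $\tilde X$ and their covariances. We use

$$a_k=E[\bar Yh_k(U)],\quad g_b=\sum_{k=0}^La_kh_k,\quad G=2E[\bar Y\dot g_b(U)\tilde X],\quad A_j=\big(E[\bar Yh_l(U)H_j(\tilde X)]\big)_{0\le l\le K}.$$

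For $1\le j\le r$, arrange $A_j$ as a $p\times(K+1)p^{j-1}$ matrix whose rows correspond to the first tensor index.

For $y\in R^p$, keep the components in $\mathrm{supp}(b)$ and the $Ks$ largest others in absolute value. Project the result onto $b^\perp$ and call it $y^\flat$.

Generation $0$ consists of the first coordinate vector. For $i=0,\dots,J-1$, apply Steps 1 and 2 to each member $b$ of generation $i$.

*Step 1* Use three fresh blocks of data, shared by the whole generation. From the first, estimate $b'\Sigma b$, $\Sigma b$ and, if $r\ge2$, the entries of $\Sigma$. Substitution gives versions $\hat U,\hat X,\hat H_j$ of $U,\tilde X,H_j$. With these, estimate $a_k$ and $A_j$ from the second block, and put $\hat g_b=\sum\hat a_kh_k$. From the third, estimate $G$ with $\hat g_b$ in place of $g_b$. Each expectation is estimated by a median of group means.

*Step 2* Form $\tilde A_j$ by setting to zero the entries of $\hat A_j$ of absolute value at most $2\tau$. Let $y$ range over $\hat G$ and the (at most) $K$ leading left singular vectors of each $\tilde A_j$. When $y^\flat\ne0$, put $v=y^\flat/\|y^\flat\|$. The children of $b$ are $b$ itself and the normalizations of

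$$b+\theta v,\qquad\theta\in\{d_i/(2K),\,-d_i/(2K),\,24Md_i\}.$$

*Step 3* Apply Step 1 to generation $J$. Return the member $b$ that maximizes $\hat V(b)=\sum_{k=1}^L\hat a_k^2$, together with the predictor $\hat g_b(\hat U)$.

We prove (6) with $C\eta$ in place of $\eta$, for $\eta\le c$. Running these steps with a small constant multiple of $\eta$ then gives Theorem 2.

## 3 Examples

The following examples are analytic. In each, $\Sigma=I$ and the errors are standard normal.

**Example 1** Li et al. (2017) simulated from a function which, up to a constant, is

$$m(X)=X'\beta_0+4\exp\{-(X'\beta_0)^2\}+a(\|X\|-E\|X\|).$$

With untruncated covariates and $a=0$,

$$\kappa(\beta_0)=\frac{1+64\cdot5^{-3/2}}{1+16(5^{-1/2}-1/3)}\approx2.38.$$

The conditional expectation of $\|X\|$ given two projections has gradient energy at most $2/p$. Hence, for every fixed $a$, Theorem 2 applies with $r=2$ when $p$ is large. For $a\ne0$, the function $m$ depends on all $p$ covariates and the lack of fit does not vanish.

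**Example 2** Let $m=X_1+ah_2(X_1)+aX_1X_2$ with $0<a^2<1/2$. At a best index, $\kappa\le(1+4a^2)/(1+a^2)<2$. The best direction without $X_2$ is the first coordinate vector, which is not stationary by Lemma 1. So the best index involves $X_2$, although $E(Y|X_2)=0$. One pass of marginal screening misses $X_2$, whereas iterative screening finds it.

**Example 3** For $m=X_1+aX_1X_2$, we have $V(\beta)=\beta_1^2(1+2a^2\beta_2^2)$ on the unit sphere. The first coordinate vector is stationary and has $\kappa=1+2a^2$. It is a best index exactly when $\kappa\le2$. The constant 2 in Theorem 1(ii) is therefore sharp.

## 4 Conclusion

Under (C1)–(C3), the risk of a sparse single index approximation can be attained to any accuracy in polynomial time. In the regimes of Remark 2, the worst case statistical query exponents change exactly at the integer values of $\kappa$.

The exact constants in Lemma 1 rely on normality, so the bounded designs of Wang and Yang (2009) are not covered. The power of $1/\eta$ in the running time depends on $r,M,\gamma$ and is large, and we make no claim about practical performance. The selected variables are those of the best index, which may be fewer than those on which $m$ depends. Theorem 4 restricts statistical query procedures only.

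## Appendix

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\|\cdot\|$ for the Euclidean or operator norm. Standard facts on Hermite expansions can be found in Janson (1997).

**Lemma 1** *Let $U,W$ be independent standard normal variables, and let $f(U,W)$ have $\mathcal E=E\|\nabla f\|^2<\infty$. For $k\geq1$ and $0\le j\le k$, put $t_{kj}=E[fh_{k-j}(U)h_j(W)]$, so that $\mathcal E=\sum_{k,j}kt_{kj}^2$. Define*

$$v(\phi)=\mathrm{Var}\,E(f|U\cos\phi+W\sin\phi),\quad \dot v_0=2\sum_k\sqrt k\,t_{k0}t_{k1},\quad\Lambda=\sum_k\sum_{j=1}^{\min(r,k)}kt_{kj}^2.$$

*With $x=\sin^2\phi$ and $\Delta=v(\phi)-v(0)-\dot v_0\sin\phi\cos\phi$,*

$$|\Delta|\le3x\mathcal E, \tag{7}$$

$$\Delta\le x\{\mathcal E-2v(0)\}, \tag{8}$$

$$\Delta\le x\left\{\frac{\mathcal E}{r+1}-v(0)+7\sqrt{\mathcal E\Lambda}\right\}. \tag{9}$$

*Proof* By changing the signs of $U$ and $W$, we may assume $\cos\phi\ge0$ and $\sin\phi>0$. Fix $k$, and write $t_j=t_{kj}$, with $t_j=0$ for $j>k$. Let $B$ be binomial$(k,x)$ and $\pi_j=P(B=j)$. The Hermite addition formula gives

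$$a:=E[fh_k(U\cos\phi+W\sin\phi)]=\sum_j\sqrt{\pi_j}\,t_j.$$

Thus $\Delta=\sum_k\Delta_k$, where $\Delta_k=a^2-t_0^2-2\sqrt{kx(1-x)}\,t_0t_1$.

For every integer $q\ge2$, we have $qP(B\ge q)\le EB-P(B=1)$. This says that

$$(1-x)^{k-1}+\frac{qP(B\ge q)}{kx}\le1. \tag{10}$$

Next, for $q\geq1$ let $\ell=\sum_{j=1}^q\sqrt{\pi_j}t_j$ and $u^2=\sum_{j=1}^qt_j^2$. Then

$$\ell^2\le kxu^2,\qquad \left|2\sqrt{\pi_0}\,t_0\ell-2\sqrt{kx(1-x)}\,t_0t_1\right|\le4kx|t_0|u. \tag{11}$$

The first bound uses $P(B\ge1)\le kx$. In the second, the term $j=1$ contributes at most $2kx|t_0|u$, because

$$\sqrt{\pi_0\pi_1}=\sqrt{kx(1-x)}(1-x)^{k-1},\qquad 1-(1-x)^{k-1}\le\sqrt{kx}.$$

The other terms contribute at most $2kx|t_0|u$, because $P(B\ge2)\le(kx)^2$.

Taking $q=k$ in (11) gives $|\Delta_k|\le kx(t_0^2+4|t_0|u+u^2)\le3kx\|t\|^2$. This proves (7).

For (8), write

$$a=(1-x)^{(k-1)/2}\left(\sqrt{1-x}\,t_0+\sqrt{kx}\,t_1\right)+\sum_{j\ge2}\sqrt{\pi_j}t_j.$$

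The Cauchy–Schwarz inequality and (10) with $q=2$ give

$$a^2\le\left(\sqrt{1-x}\,t_0+\sqrt{kx}\,t_1\right)^2+kx\sum_{j\ge2}t_j^2.$$

Hence $\Delta_k\le x\{k\|t\|^2-(k+1)t_0^2\}$, and (8) follows.

For (9), take $\ell,u$ with $q=r$, and let $z=\sum_{j>r}\sqrt{\pi_j}t_j$. Then $z^2\le kx\|t\|^2$. The Cauchy–Schwarz inequality and (10) with $q=r+1$ give

$$(\sqrt{\pi_0}\,t_0+z)^2\le(1-x)t_0^2+\frac{kx}{r+1}\|t\|^2.$$

Since $a^2=(\sqrt{\pi_0}t_0+z)^2+2\sqrt{\pi_0}t_0\ell+2z\ell+\ell^2$, (11) yields

$$\Delta_k\le x\left\{\frac{k\|t\|^2}{r+1}-t_0^2+7ku\|t\|\right\}.$$

Summing over $k$ and applying the Cauchy–Schwarz inequality proves (9). □

**Proof of Theorem 1** (i) Suppose that $\mathrm{supp}(\beta_0)\not\subset S$. Then $X'\beta_0-E(X'\beta_0|X_S)$ is nonzero. Let $W$ be its standardization, which is independent of $X_S$.

For $1\le j\le r$, each monomial of $h_j(W)$ involves at most $r$ covariates outside $S$. So (4) gives, for every polynomial $P$,

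$$E[YP(X_S)h_j(W)]=E[E(Y|X_S)P(X_S)h_j(W)]=0.$$

If $E(X'\beta_0|X_S)=0$, the Hermite coefficients of $E(Y|W)$ of orders $1,\dots,r$ vanish. Hence $V(\beta_0)\le D(\beta_0)/(r+1)$, a contradiction.

Otherwise, let $U$ be the standardization of $E(X'\beta_0|X_S)$, and apply Lemma 1 to $E(Y|U,W)$. We have $\dot v_0=\Lambda=0$ and $v(0)\le V(\beta_0)$. By (9),

$$V(\beta_0)\le(1-x)V(\beta_0)+xD(\beta_0)/(r+1)$$

with $x>0$. This is the same contradiction.

(ii) Let $U$ be the standardized $X'\beta_0$. By (7), $\dot v_0$ is the derivative of $v$ at zero, so it vanishes in every plane containing $U$. Now apply (8). □

We next prepare the proof of Theorem 2. Assume that $\eta$ is small enough that $L\ge K+r$. Let $m^\circ$ be the $L^2$ projection of $\bar Y$ onto the polynomials in $X$ of degree at most $L$. Define $V^\circ,D^\circ$ from $m^\circ$. The quantities $a_k$ $(k\le L)$, $G$ and $A_j$ are unchanged when $\bar Y$ is replaced by $m^\circ$.

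Let $m_k$ and $m_k^\circ$ denote the Hermite components of degree $k$. Conditions (C1) and (C2) give $\sum k^2\|m_k\|_2^2\le M^3$ and $\|Y-\bar Y\|_2\le2M\eta^2$. Truncation at degree $L$ changes $V$ by at most $M^3/L^2$ and does not increase $D$. Clipping then changes $D^{1/2}$ by at most $2M\sqrt L\eta^2$. Therefore, for small $\eta$,

$$\sum_{k\ge0}(k+1)^2\|m_k^\circ\|_2^2\le C,\quad\sup_\beta|V^\circ(\beta)-V(\beta)|\le C\eta,\quad V^\circ(\beta_0)-\frac{D^\circ(\beta_0)}{r+1}\ge\frac\gamma2. \tag{12}$$

For a standard normal vector $Z$, $E\langle H_j(Z),F\rangle^2$ is the squared norm of the symmetrization of $F$. Since $\|\tilde\Sigma\|\le M$, it follows that

$$E\Big[\sum_lh_l(U)\langle H_j(\tilde X),F_l\rangle\Big]^2\le M^j\sum_l\|F_l\|_F^2. \tag{13}$$

By duality, $\|A_j\|_F\le C$ and $\|E[\bar YP(U)\tilde X]\|\le C\|P(U)\|_2$ for polynomials $P$. In particular $\|G\|\le C$. These constants do not depend on $K$.

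**Lemma 2** *Let $n_0\ge CT^2(\bar s^r+\bar s/\eta+\eta^{-2})$. Suppose that every expectation $E\psi$ in Step 1 is estimated within $\{\mathrm{Var}(\psi)/n_0\}^{1/2}$. Then*

(a) *$|\hat V(b)-V^\circ(b)|\le C\eta$ and $\|\hat g_b(\hat U)-g_b(U)\|_2^2\le C\eta$;*

(b) *$|(\hat G-G)'w|\le\zeta:=C\sqrt\eta$ for every unit vector $w$ with at most $\bar s$ nonzero components;*

(c) *every entry of $\hat A_j-A_j$ is at most $\tau$ in absolute value.*

*The term $\bar s^r$ is needed only for (c).*

*Proof* Put $\xi=T/\sqrt{n_0}$, so that $\xi\le\eta$. The first block gives $\hat U=\lambda U$ and $\hat X=\tilde X+\chi U$ with $|\lambda-1|+\|\chi\|_\infty\le C\xi$. The estimated entries of $\tilde\Sigma$ also have errors at most $C\xi$.

On polynomials of degree at most $L$, the operator $\mathcal N=u\,d/du$ satisfies

$$\mathcal Nh_k=kh_k+\sqrt{k(k-1)}\,h_{k-2}.$$

Thus $\|\mathcal N\|\le2L$. Since $P(\lambda\,\cdot)=\exp\{(\log\lambda)\mathcal N\}P$ and $L\xi\le C\sqrt\eta$,

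$$\|P(\hat U)-P(U)\|_2\le CL\xi\|P(U)\|_2. \tag{14}$$

The numbers $E[\bar Yh_k(\hat U)]$ are the coefficients of $\exp\{(\log\lambda)\mathcal N^*\}g_b$. By (12), $\|\mathcal N^*g_b\|_2\le C$, so this coefficient vector is within $C\xi$ of $a=(a_k)$ in Euclidean norm. By (14), estimation adds at most $C\xi$ to each coefficient. Also $\sum|a_k|\le C$ by (12). Hence

$$|\hat V(b)-V^\circ(b)|\le C\xi+CL\xi^2\le C\eta,\qquad\|\hat a-a\|\le C\sqrt L\xi.$$

Differentiation has norm at most $\sqrt L$ on these polynomials. With (14), this gives

$$\|\hat g_b(\hat U)-g_b(U)\|_2+\|\dot{\hat g}_b(\hat U)-\dot g_b(U)\|_2\le CL\xi\le C\sqrt\eta,$$

which completes (a).

The vector $\hat G$ estimates

$$2E[\bar Y\dot{\hat g}_b(\hat U)\tilde X]+2\chi E[\bar Y\dot{\hat g}_b(\hat U)U].$$

The first term is within $C\sqrt\eta$ of $G$ in Euclidean norm. The second has entries at most $C\xi$, since $\|YU\|_2\le C$. The functions being averaged have standard deviation at most $CT$. This follows from the independence of $U$ and $\tilde X$ and the bound $\|UP(U)\|_2\le2\sqrt{L+1}\|P(U)\|_2$. Thus $|(\hat G-G)'w|\le C\sqrt\eta+C\xi\sqrt{\bar s}$, proving (b).

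Finally, each entry of $h_l(\hat U)\hat H_j(\hat X)$ is a polynomial of degree at most $K+r$ in at most $r+1$ normal variables of bounded variance. Its coefficients are within $C\xi$ of the intended ones. The bias and the estimation error are therefore both at most $C\xi$, which proves (c). □

**Proof of Theorem 2** (i) Each member has a bounded number of children, and $J\le C\log(1/\eta)$. Hence at most $Q=p^r\eta^{-C}$ expectations are estimated.

Let each block consist of $\lceil8\log(Q/\delta)\rceil$ groups of size $4n_0$. Apply the Chebyshev and Hoeffding inequalities conditionally on earlier blocks. With probability at least $1-\delta$, the hypothesis of Lemma 2 then holds for all members of all generations. The $3(J+1)$ blocks are available under (5). We work on this event.

Call $b$ *successful* if $V^\circ(b)\ge V^\circ(\beta_0)-K_2\eta$, where the constant $K_2$ is chosen last. Put $d=d(b)=\{1-(b'\beta_0)^2\}^{1/2}$. We claim that generation $i$ contains a member that is successful or has $d\le d_i$.

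This holds for $i=0$. Since $b$ is its own child, it suffices to treat an unsuccessful $b$ with $d_{i+1}<d\le d_i$. In particular $d\ge d_i/2$. Choose the sign of $\beta_0$ so that

$$\beta_0=\rho b+de,\qquad\rho=\sqrt{1-d^2},\quad e\perp b,\quad\|e\|=1.$$

The vector $e$ has at most $s$ nonzero components outside $\mathrm{supp}(b)$. Every component discarded in forming $y^\flat$ is at most $\|y^\flat\|/\sqrt{Ks}$ in absolute value. Thus

$$|y'e-(y^\flat)'e|\le K^{-1/2}\|y^\flat\|,\qquad y'y^\flat=\|y^\flat\|^2. \tag{15}$$

For a unit vector $w\perp b$, the variance $\nu^2$ of $\tilde X'w$ equals $\min_z(w-zb)'\Sigma(w-zb)$, which lies in $[1/M,M]$. Apply Lemma 1 to $E(m^\circ|U,W)$ with $W=\tilde X'w/\nu$. Then $\dot v_0=G'w/\nu$. A direction $\beta=zb+\theta w$ corresponds to $\sin\phi=\theta\nu/(\beta'\Sigma\beta)^{1/2}$.

For $\beta_0$ we have $d/M\le\sin\phi\le Md$, so (7) gives

$$V^\circ(\beta_0)-V^\circ(b)\le\sqrt M\,d|G'e|+Cd^2. \tag{16}$$

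For $\beta=b+\theta w$ with $0<\theta\le1/(2M)$, we have $\cos\phi\ge\sqrt3/2$. If $G'w\ge0$, (7) gives

$$V^\circ(b+\theta w)-V^\circ(b)\ge\frac{\theta G'w}{2\sqrt M}-C\theta^2. \tag{17}$$

Now apply (9) with $w=e$. Since $V^\circ(b)\le V^\circ(\beta_0)$ and $\mathcal E\le D^\circ(\beta_0)$, (12) yields $\gamma/2\le M^{3/2}|G'e|/d+C\sqrt\Lambda$. Hence, for some $c_0\in(0,1)$,

$$|G'e|\ge c_0d\qquad\text{or}\qquad\Lambda\ge c_0. \tag{18}$$

Put $\Gamma=\|\hat G^\flat\|$ and $v=\hat G^\flat/\Gamma$, with $v=0$ if $\Gamma=0$. By (15) and Lemma 2(b),

$$G'v\ge\Gamma-\zeta,\qquad|G'e-\Gamma v'e|\le\zeta+K^{-1/2}\Gamma. \tag{19}$$

Let $K_1\geq1$ be a constant to be fixed in Case 1. Neither $K_1$ nor the constants $c_0,c_1,c_2$ will depend on $K$ or $K_2$. Since $b$ is unsuccessful, (16) and (19) imply $K_2\eta\le C(\Gamma^2+d^2+\zeta^2)$. As $\zeta^2=C\eta$, a large enough $K_2$ ensures

$$\zeta\le\frac{c_0}{4K_1}\max(\Gamma,K_1d). \tag{20}$$

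By (18), one of the following three cases occurs.

*Case 1: $\Gamma>K_1d$.* By (19) and (20), $G'v\ge\Gamma/2$ and $|G'e|\le3\Gamma$. In particular $\Gamma\le2\|G\|\le C$. The step $\theta=24Md_i$ lies in $[24Md,48Md]$, so it is at most $1/(2M)$ when $K_1$ is large. By (16) and (17),

$$V^\circ(b+\theta v)-V^\circ(\beta_0)\ge3\sqrt M\,d\Gamma-Cd^2\ge0$$

for large $K_1$. This child is successful.

*Case 2: $\Gamma\le K_1d$ and $|G'e|\ge c_0d$.* For $K\ge(4K_1/c_0)^2$, (19) and (20) give $\Gamma|v'e|\ge c_0d/2$. Hence $|v'e|\ge c_0/(2K_1)\ge1/K$.

*Case 3: $\Lambda\ge c_0$.* By (12), the degrees $k>k_0$ contribute at most $C/k_0$ to $\Lambda$. Fix $k_0$ so that this is at most $c_0/2$, and take $K\ge k_0$.

Let $A_j[e]\in R^{K+1}$ be the contraction of $A_j$ with $e^{\otimes j}$. Its entries are $\nu^jt_{l+j,j}$. So $\|A_j[e]\|\ge c_1$ for some $j\le r$ and a constant $c_1>0$.

By Lemma 2(c), $|\tilde A_j|\le2|A_j|$ and $|\tilde A_j-A_j|\le3\tau$ entrywise. Therefore $\|\tilde A_j\|_F\le C$ and, for large $K$,

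$$\|\tilde A_j'e\|\ge\|\tilde A_j[e]\|\ge c_1-3\tau\sqrt{K+1}\,\bar s^{j/2}\ge c_1/2.$$

The leading left singular vectors $y_1,y_2,\dots$ satisfy

$$\|\tilde A_j'e\|^2\le\|\tilde A_j\|_F^2\Big\{\max_{l\le K}(y_l'e)^2+1/K\Big\}.$$

For large $K$, one of them therefore has $|y_l'e|\ge c_2>0$. By (15), the direction $v$ formed from it in Step 2 satisfies $|v'e|\ge c_2-K^{-1/2}\ge1/K$.

In Cases 2 and 3, take $\theta=\pm d_i/(2K)$ with $\theta v'e>0$. Then $d/(2K)\le|\theta|\le d/K$. The squared inner product of this child with $\beta_0$ exceeds $\rho^2$ by at least

$$\frac{2\rho|\theta|d/K+\theta^2d^2/K^2-\rho^2\theta^2}{1+\theta^2}\ge\frac{\theta^2(\rho^2+d^2)}{2K^2}\ge\frac{d^2}{8K^4}.$$

Its value of $d$ is thus at most $d_{i+1}$. The claim follows.

By (16), a member with $d\le d_J\le\eta$ is successful for large $K_2$. Hence generation $J$ has a successful member. Lemma 2(a) and (12) then give $R(\hat\beta)\le R(\beta_0)+C\eta$. At $b=\hat\beta$,

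$$E[Y-\hat g_b(\hat U)]^2=R(b)+\|E(Y|U)-\hat g_b(\hat U)\|_2^2\le R(b)+C\eta.$$

This proves (6) after rescaling $\eta$. The output has at most $1+KsJ$ nonzero components. Each $\tilde A_j$ has at most $C\tau^{-2}\le Cn$ nonzero entries, which gives the operation count.

(ii) Use the known $\Sigma$, and let $\Xi=(\bar Yh_l(U)H_j(\tilde X))_{l\le K}$, so that $E\Xi=A_j$. Let $B_1,B_2$ be its averages over two further blocks of size $n_1\geq p$. In Step 2, use the $K$ leading eigenvectors of

$$\Pi=(B_1B_2'+B_2B_1')/2.$$

This is a split sample form of the statistic of Damian et al. (2025).

For a sum $Z$ of independent centered $q_1\times q_2$ matrices $Z_i$, Tropp (2016) gives

$$E\|Z\|^2\le C\log^2(q_1+q_2)\left\{\|EZZ'\|+\|EZ'Z\|+E\max_i\|Z_i\|^2\right\}.$$

Write $\lesssim$ for inequality up to a factor $\{T\log(pn_1)\}^C$. For a fixed matrix $F$ and unit vectors $u,w$, (13) gives

$$E\|u'\Xi F'\|^2\lesssim\|F\|_F^2,\qquad E\|\Xi F'w\|^2\lesssim p\|F\|^2,\qquad E\max_{i\le n_1}\|\Xi_iF'\|_F^2\lesssim p\|F\|_F^2.$$

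The last bound also uses $|\bar Y|\le T$ and hypercontractivity. The latter states that $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for Gaussian polynomials of degree $k$ and $q\ge2$; we take $q\asymp\log n_1$.

Put $E_l=B_l-A_j$. For $F$ with at most $Cp^r$ rows, we obtain

$$E\|E_lF'\|^2\lesssim(\|F\|_F^2+p\|F\|^2)/n_1.$$

Apply this with $F=A_j$, with $F=I$, and conditionally with $l=1$ and $F=E_2$. Since $E\|E_2\|_F^2\lesssim p^j/n_1$ and $r\ge2$,

$$E\|\Pi-A_jA_j'\|^2\lesssim p/n_1+p^r/n_1^2.$$

Take $n_1=\lceil p^{r/2}\log^{C}(p/\eta)\rceil$ with $C$ large. By Markov's inequality, $\|\Pi-A_jA_j'\|\le c_1^2/4$ with conditional probability at least $1-1/(20rJ)$. The induction needs this at only one member per generation, and that member is determined by earlier blocks.

In Case 3 we now have $e'\Pi e\ge3c_1^2/4$ and $\|\Pi\|\le C$. Every eigenvalue after the $q$th is at most $C/q+c_1^2/4$, which is at most $c_1^2/2$ for a constant $q\le K$. So a leading eigenvector again has $|y'e|\ge c_2$, after reducing $c_2$ if necessary. Lemma 2(c) is no longer needed. The rest of the proof is unchanged, with $\delta=1/20$. □

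**Proof of Theorem 3** By (6) and (C4),

$$\min_\pm\|\hat\beta\mp\beta_0\|^2\le2\{1-(\hat\beta'\beta_0)^2\}\le\beta_{\min}^2/10.$$

Up to a common sign, every component is therefore estimated with error less than $\beta_{\min}/2$. □

**Proof of Theorem 4** Let $Z$ be standard normal. Choose a smooth, compactly supported $g$ such that

$$E[g(Z)h_l(Z)]=0\quad(0\le l<r),\qquad E\dot g^2<\kappa_0Eg^2.$$

To obtain it, approximate $h_r$ in the first order Gaussian Sobolev norm by smooth, compactly supported functions. Then correct the $r$ small moment errors within a fixed $r$-dimensional space of such functions. This is possible because the moment functionals are linearly independent.

For $|S|=k\le s$, let $\beta_S$ equal $k^{-1/2}$ on $S$ and zero elsewhere. We use two families of regression functions, with a small constant $\lambda>0$.

*Family A.* Put $m_S=\lambda g(X'\beta_S)$. Then $\kappa(\beta_S)<\kappa_0$. The Hermite expansion of $g$ gives, for unit $\beta$,

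$$V(\beta)\le(\beta'\beta_S)^2V(\beta_S),\qquad0\le\mathrm{Corr}(m_S,m_{\tilde S})\le(|S\cap\tilde S|/k)^r.$$

*Family B.* Take $k=s_0\geq r$. Expand $g(X'\beta_S)$ in products of Hermite polynomials of the coordinates. Let $z_S$ be the sum of the terms involving fewer than $r$ coordinates, and put $m_S=\lambda\{g(X'\beta_S)-z_S\}$. The function $z_S$ is a finite linear combination of conditional expectations of $g(X'\beta_S)$, so it is bounded with bounded derivatives. Moreover, $m_S$ and $m_{\tilde S}$ are uncorrelated when $|S\cap\tilde S|<r$.

The squared coefficients of $h_l(X'\beta_S)$ are the multinomial probabilities for $l$ balls in $s_0$ cells. For $l\ge r$, fewer than $r$ cells are occupied with probability at most $r^2/s_0$. Hence

$$Ez_S^2\le E\|\nabla z_S\|^2\le(r^2/s_0)E\dot g^2.$$

So $\kappa(\beta_S)<\kappa_0$ and $V(\beta_S)\ge\lambda^2Eg^2/2$ for large $s_0$.

The gradient of $V$ at $\beta_S$ vanishes off $S$, is invariant under permutations of $S$, and is orthogonal to $\beta_S$. It is therefore zero. The quantity $\Delta$ in Lemma 1 is a quadratic form in the regression function. By (7) and polarization, removing $z_S$ changes it by $O(\lambda^2xs_0^{-1/2})$. Before the removal it is at most $-\lambda^2xEg^2$. For large $s_0$, both families thus satisfy

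$$R(\beta)-R(\beta_S)\ge\mu\{1-(\beta'\beta_S)^2\},\qquad\mu=\lambda^2Eg^2/2.$$

Choose $\lambda$ so that $|m_S|\le1/2$ and the derivative bound in (C2) holds. Under $P_S$, let $Y\in\{-1,1\}$ have conditional mean $m_S$. All conditions of the theorem then hold with $\beta_0=\beta_S$ and $\gamma=\mu\{1-\kappa_0/(r+1)\}$. With $\eta=\mu/2$, success requires $\sum_{j\in S}\hat\beta_j^2\ge1/2$ for the normalized output.

We now choose the supports. Let $t\le k\le\sqrt{p/2}$, and take a prime $q\in[p/(2k),p/k]$. Then $q\ge\sqrt{p/2}\ge k$, and $q\ge8$ for large $p_0$. Identify $kq$ covariates with $\{1,\dots,k\}\times\mathbb F_q$. Let $S$ range over the graphs of the polynomials of degree less than $t$. There are $q^t$ such sets, and any two share fewer than $t$ points. Each of the $kq$ covariates belongs to a fraction $1/q$ of them.

Suppose that the pairwise correlations of the $m_S$ are at most $1/n$. We show that

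$$Qn\ge q^t/4. \tag{21}$$

Under $P_0$, let $Y$ be a random sign independent of $X$. Then $dP_S/dP_0=1+Ym_S\in[1/2,3/2]$, so $\mathrm{Var}_S\psi\ge\mathrm{Var}_0\psi/2$.

Normalize a nonconstant query so that $E_0\psi=0$ and $E_0\psi^2=1$. The answer $0$ is admissible under $P_S$ unless $(E_0[\psi Ym_S])^2>1/(2n)$. Suppose that this inequality holds for $N\geq1$ sets. The sum of these $N$ squares is at most the largest eigenvalue of the Gram matrix of the corresponding functions $Ym_S$. Hence

$$\frac N{2n}<\frac14+\frac N{4n},$$

so $N<n$.

Answer each query by $E_0\psi$ whenever this is admissible, and fix the internal randomness of the procedure. For all but $Qn$ sets, the output equals the output obtained from the answers $E_0\psi$. By Markov's inequality, that output succeeds for at most a fraction $2/q\le1/4$ of the sets. Averaging gives $1/2\le Qn/q^t+1/4$, which is (21).

For (i), use Family B with $t=r$. Then (21) gives $Qn\ge\{p/(2s_0)\}^r/4$.

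For (ii), use Family A with $k=\min(s,\lfloor\sqrt{p/2}\rfloor)$ and $t=\lceil4A+2r\rceil+4$. Suppose that $1\le n\le(k/t)^r$. Then $t\le k$ and (21) applies, giving

$$Qn\ge(p/2)^{t/2}/4>p^{A+r/2}.$$

This contradicts $Q\le p^A$ and $n\le p^{r/2}$. Hence $n>(k/t)^r$, proving (ii).

In both families the support determines $\beta_S$, so the bounds also hold for support recovery. □
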